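# On existence of plans and maps with constant sum for marginals with nonincreasing densities in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_1,\dots,\mu_N$ be probability measures on $\mathbb R^d_+$ whose densities are nonincreasing functions of the sum of the coordinates. We give a necessary and sufficient condition for the existence of a transport plan with these marginals on an affine subspace $\{x_1+\dots+x_N=C\}$. For $d=1$ the criterion is the theorem of Wang and Wang and of Zimin. We also prove that the plan can be chosen absolutely continuous on the subspace, or induced by invertible maps, or, for equal marginals, induced by one map of order $N$. This can fail only in a boundary case in dimension one, and an example shows that it does fail there. For arbitrary densities that are nonincreasing in each variable, the necessary condition becomes sufficient when strengthened by a factor of order $d^{3/2}$, and a factor of order $d$ is unavoidable.

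**Keywords** Multimarginal optimal transport · Repulsive harmonic cost · Joint mixability · Monge solutions

## 1 Introduction

### 1.1 Flat tuples and the repulsive harmonic cost

Let $\mu_1,\dots,\mu_N$ be compactly supported probability measures on $\mathbb R^d$, with means $\mathbb E(\mu_k)$. A transport plan with these marginals is *flat* if it is concentrated on
$$H_C=\{(x_1,\dots,x_N)\in(\mathbb R^d)^N:\ x_1+\dots+x_N=C\}.$$
Its *center* $C$ must equal $\sum_k\mathbb E(\mu_k)$. The tuple $(\mu_k)$ is called flat if it has a flat plan.

By Jensen's inequality, a flat plan minimizes every cost that is a convex function of $x_1+\dots+x_N$. Moreover,
$$-\sum_{i,j}|x_i-x_j|^2=2\Big|\sum_kx_k\Big|^2-2N\sum_k|x_k|^2 .$$
So for a flat tuple the flat plans are exactly the optimal plans for the repulsive harmonic cost [3]. Our starting point is the main theorem of Zimin [16]. In the language of joint mixability it had been obtained earlier by Wang and Wang [14].

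**Theorem 1.1.1** ([14, 16]). *Let $d=1$, and let $\mu_k$ have a nonincreasing density on its support $[l_k,l_k+r_k]$. The tuple is flat if and only if $r_k\le\sum_j(\mathbb E(\mu_j)-l_j)$ for every $k$.*

This theorem is confined to the line, and it does not say whether the plan can be given by maps. We address both points.

Coordinates in $\mathbb R^d$ are written as superscripts. We put $|x|_1=\sum_i|x^i|$ and $\Delta=\{x\in\mathbb R^d_+:|x|_1\le1\}$. A flat plan is *diffuse* if it is absolutely continuous with respect to the Lebesgue measure of $H_C$. It is *deterministic* if for **every** $j$ it is concentrated on the graph of a Borel function of $x_j$. Thus a deterministic plan is a Monge solution whose maps are all invertible almost everywhere.

**Theorem 1.1.2** (main theorem). *Let $d\ge1$. Suppose that $\mu_k$ has support $l_k+r_k\Delta$ and density $\rho_k(|x-l_k|_1)$ on $l_k+\mathbb R^d_+$, where $\rho_k$ is nonincreasing on $(0,\infty)$. Define $c$ by*
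$$\sum_k(\mathbb E(\mu_k)-l_k)=(c,\dots,c).$$

*(a) The tuple is flat if and only if $r_k\le c$ for every $k$.*

*(b) Assume these inequalities. If $d=1$, assume also that $\rho_k(c-)=0$ for every $k$, which is automatic when $r_k<c$. Then there is a diffuse flat plan, and there is a deterministic flat plan.*

*(c) If, in the situation of (b), all the marginals equal $\mu$, then there is a Borel map $T$ with $T_*\mu=\mu$ such that, $\mu$-almost everywhere,*
$$T^N(x)=x,\qquad x+T(x)+\dots+T^{N-1}(x)=N\,\mathbb E(\mu).$$

For $d=1$, part (a) is Theorem 1.1.1, and parts (b) and (c) strengthen it. The extra assumption for $d=1$ cannot be dropped (Example 5.2.1). By a linear change of variables, $\Delta$ may be any simplex with a vertex at the origin. As an illustration, $N$ copies of the density proportional to $(1-|x|_1)^{\beta-1}$ on $\Delta$, with $\beta\ge1$, form a flat tuple exactly when $N\ge d+\beta$.

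Under $\mu_k$, the variable $|x-l_k|_1$ has density proportional to $s^{d-1}\rho_k(s)$. This need not be monotone or even unimodal, so Theorem 1.1.1 does not apply to it. The central step is therefore a new theorem on the line.

**Theorem 1.1.3.** *Let $\alpha=1$ or $\alpha\ge2$. Suppose that $\mu_k$ has support $[0,r_k]$ and density $x^{\alpha-1}\rho_k(x)$, where $\rho_k$ is nonincreasing on $(0,\infty)$. Put $c=\alpha^{-1}\sum_k\mathbb E(\mu_k)$, and suppose that $r_k\le c$ for every $k$. Then the tuple is flat. If moreover $\alpha\ge2$, or $\rho_k(c-)=0$ for every $k$, then $N\ge3$ and there is a diffuse flat plan.*

*When each $\rho_k$ is constant on $(0,r_k)$, the inequalities $r_k\le c$ are also necessary for flatness.*

Without a restriction on the level sets of the densities, the exact criterion fails already in the plane (Example 6.2.1). It survives up to a factor that depends only on the dimension.

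**Theorem 1.1.4.** *There is an absolute constant $\kappa$ with the following property. Suppose that $\mu_k$ is concentrated on the box $l_k+\prod_i[0,r^i]$ and has a density that is nonincreasing in each variable on this box. Put $(c^1,\dots,c^d)=\sum_k(\mathbb E(\mu_k)-l_k)$.*

*(a) If $\kappa d^{3/2}r^i\le c^i$ for every $i$, then the tuple is flat.*

*(b) For every $d\ge100$ there is such a tuple that is not flat, although $d\,r^i/768\le c^i$ for every $i$.*

We do not determine the correct order between $d$ and $d^{3/2}$, and we do not know whether Theorem 1.1.3 holds for $1<\alpha<2$.

Section 2 contains two preliminary lemmas. In Section 3 we write every tuple from Theorem 1.1.3 as a mixture of explicit tuples, called blocks, and show that the blocks are flat. In Section 4 we prove that for $N\ge3$ any diffuse flat plan is a limit of deterministic ones. Section 5 derives the main theorem by coupling partial sums of coordinates one after another. Section 6 proves Theorem 1.1.4.

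### 1.2 Connection with earlier results

On the line, flat tuples are studied under the names of complete and joint mixability; see the survey [15]. The known classes include monotone densities [13, 14, 16], equal symmetric unimodal densities [11], and equal concave densities [10]. The monotone case underlies the sharp aggregation bounds of [1].

Much less is known in $\mathbb R^d$; see [11] and [15, Section 2.5]. The standard examples rely on a product structure or on central or rotational symmetry. The measures in Theorem 1.1.2 belong to the $\ell_1$-norm symmetric distributions [8]. Those in Theorem 1.1.3 are $\alpha$-unimodal in the sense of Olshen and Savage [9].

Di Marino, Gerolin and Nenna [3, Theorem 4.6] constructed a map as in Theorem 1.1.2(c) for the uniform measure on a cube. Gerolin, Kausamo and Rajala [4] found flat triples of absolutely continuous measures with no Monge solution, so (b) and (c) do not follow formally from (a). Example 5.2.1 shows that this phenomenon occurs even for three equal nonincreasing densities.

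Several ingredients of our proofs come from earlier work.

- The passage to mixing measures and their extreme points is taken from [16]. There the endpoints of the supports vary and the set of tuples is not convex. We keep one convex set and subtract a single block. This also gives a short proof of Theorem 1.1.1, which we do not assume.
- The use of continuity points in Section 4 is a standard device of convex integration; see [2].
- Section 6 uses Spencer's theorem [12], the halving argument of discrepancy theory [6], and the round-robin rule of fair division. Lemma 6.1.2 is a crude version, for unequal lengths, of a theorem of Mao, Wang and Wang [7].

## 2 Mixtures of flat tuples

### 2.1 Notation and preliminaries

We write $\mathcal P(X)$ for the probability measures on $X$ with the weak topology, and $\delta(t)$ for a Dirac measure. The uniform measure on $[-t/2,t/2]$ is denoted by $U(t)$, with $U(0)=\delta(0)$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$.

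**Lemma 2.1.1.** *Fix a compact cube $Q\subset\mathbb R^d$ and a center $C$. One can assign a flat plan to every flat tuple in $\mathcal P(Q)^N$ with center $C$, in a universally measurable way, so that the plan is diffuse whenever the tuple has a diffuse flat plan.*

*Consequently, a mixture of such tuples is flat. It has a diffuse flat plan if almost all of the tuples do.*

*Proof.* Let $S=Q^N\cap H_C$, and let $\mathcal L$ be the Lebesgue measure of $H_C$ restricted to $S$. Let $F_{m,n}$ be the set of $\gamma\in\mathcal P(S)$ for which some nonnegative measure of mass at least $1-1/m$ lies below both $\gamma$ and $n\mathcal L$. This set is closed by weak compactness. Hence the set $\bigcap_m\bigcup_nF_{m,n}$ of diffuse measures is Borel.

By the Jankov–von Neumann theorem [5, Theorem 18.1], a Borel map between standard Borel spaces has a universally measurable right inverse on its image, which is analytic. Apply this to the map that sends a plan to its marginals, first on the diffuse plans and then on all of $\mathcal P(S)$. Use the first inverse where it is defined and the second elsewhere. For a mixture, integrate the selected plans. ∎

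### 2.2 Uniform measures

The first assertion below is known [14]. We also need the second.

**Lemma 2.2.1.** *Let $\xi_k\ge0$ and $2\max_k\xi_k\le\sum_k\xi_k$. Then $(U(\xi_1),\dots,U(\xi_N))$ is flat. If all $\xi_k$ are positive and the inequality is strict, there is a diffuse flat plan.*

*Proof.* By the polygon inequality there are $v_k\in\mathbb R^2$ with $|v_k|=\xi_k/2$ and $\sum v_k=0$. Let $W$ be the projection to $\mathbb R^2$ of a uniform point of the unit sphere in $\mathbb R^3$. By Archimedes' theorem, $X_k=\langle v_k,W\rangle$ has law $U(\xi_k)$, and $\sum X_k=0$.

In the strict case $N\ge3$, and we use induction. For $N=3$ the vectors $v_1,v_2$ are linearly independent and $W$ has a density. So $(X_1,X_2)$ has a density.

For $N\ge4$, assume $\xi_1\ge\dots\ge\xi_N$, and take $\zeta$ slightly smaller than $\xi_{N-1}+\xi_N$. Both $(\xi_1,\dots,\xi_{N-2},\zeta)$ and $(\zeta,\xi_{N-1},\xi_N)$ satisfy the strict inequality. Realize diffuse plans for them as $(X_1,\dots,X_{N-2},Z)$ and $(-Z,X_{N-1},X_N)$, conditionally independent given $Z$. Then $\sum X_k=0$, the vector $(X_1,\dots,X_{N-2})$ has a density, and $X_{N-1}$ has a conditional density given this vector. ∎

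## 3 The set $\mathcal V_\alpha$ and its blocks

Throughout this section, $\alpha=1$ or $\alpha\ge2$.

### 3.1 Definition of $\mathcal V_\alpha$ and of blocks

For $0\le b<a$, let $\lambda_\alpha[b,a]$ be the probability measure on $[b,a]$ with density proportional to $x^{\alpha-1}$. Put $\lambda_\alpha[a,a]=\delta(a)$. This measure depends continuously on $(b,a)$. For a finite signed measure $\pi$ on $[0,1]$ define
$$\Phi\pi=\int\lambda_\alpha[0,t]\,\pi(dt),\qquad\text{so that}\qquad \mathbb E(\Phi\pi)=\frac{\alpha}{\alpha+1}\,\mathbb E(\pi).\tag{1}$$
The map $\Phi$ is linear and weakly continuous. We apply it to tuples componentwise.

**Definition 3.1.1.** Let $\mathcal W_\alpha$ be the compact convex set of tuples $\vec\pi\in\mathcal P([0,1])^N$ with $\sum_k\mathbb E(\pi_k)=\alpha+1$. Put $\mathcal V_\alpha=\Phi(\mathcal W_\alpha)$.

Every tuple that satisfies the hypotheses of Theorem 1.1.3 with $c=1$ lies in $\mathcal V_\alpha$. Indeed, $\rho_k(x)=\sigma_k([x,1])$ almost everywhere for some measure $\sigma_k$ on $(0,1]$. Then $\mu_k=\Phi\pi_k$, where
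$$\pi_k(dt)=\alpha^{-1}t^\alpha\sigma_k(dt),\qquad \pi_k(\{1\})=\alpha^{-1}\rho_k(1-).\tag{2}$$

For $a,\theta\in[0,1]$ put
$$\nu_{a,\theta}=\lambda_\alpha[(a-\theta)_+,a],\qquad g(a,\theta)=a-\mathbb E(\nu_{a,\theta}).$$
The function $g$ is continuous, and $g(a,0)=0$. For $\vec a\in[0,1]^N$ we write
$$L=L(\vec a)=a_1+\dots+a_N-\alpha.$$

**Definition 3.1.2.** A pair $(\vec a,\theta)$ is *admissible* if
$$\min_ka_k\le L\le1,\qquad 0\le\theta\le L,\qquad \sum_kg(a_k,\theta)=L.$$
Its *block* is the tuple $\vec\nu(\vec a,\theta)=(\nu_{a_1,\theta},\dots,\nu_{a_N,\theta})$.

The admissible pairs form a compact set $\mathcal A$. The means of the measures in a block add up to $\alpha$. The next inequality provides enough blocks.

**Lemma 3.1.3.** *If $\vec a\in[0,1]^N$ and $0<L<1$, then $\sum_kg(a_k,L)\ge L$. For $\alpha\ge2$ the inequality is strict.*

*Proof.* For $\alpha=1$ we have $g(a,L)=\min(a,L)/2$. The claim is clear if two of the $a_k$ exceed $L$. Otherwise
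$$\sum_k\min(a_k,L)=1+L-(\max_ka_k-L)_+\ge2L.$$

Let $\alpha\ge2$. The function $h(u)=g(1,u)$ is nondecreasing, because it equals $\mathbb E[Y\mid Y\le u]$ when $1-Y$ has law $\lambda_\alpha[0,1]$. By scaling, for $0<a\le1$,
$$g(a,L)=a\,h(\min(L/a,1))\ge a\,h(L).$$
Hence $\sum_kg(a_k,L)\ge(\alpha+L)h(L)$. With $q=1-L$ we have
$$h(L)=1-\frac{\alpha(1-q^{\alpha+1})}{(\alpha+1)(1-q^\alpha)},$$
and expanding gives
$$(\alpha+L)h(L)-L=\frac{\alpha q}{1-q^\alpha}\left(\int_q^1x^\alpha\,dx-(1-q)\,q^{\alpha-1}\right).$$
This is positive, since
$$\frac1{1-q}\int_q^1x^\alpha\,dx\ge\Big(\frac{1+q}2\Big)^\alpha>q^{\alpha/2}\ge q^{\alpha-1}.\qquad∎$$

### 3.2 Extreme points and decomposition into blocks

**Lemma 3.2.1.** *If $\vec\pi$ is an extreme point of $\mathcal W_\alpha$, then all the $\pi_k$ are Dirac measures, except possibly one, which is supported on two points.*

*Proof.* Otherwise one support contains at least three points, or two supports contain at least two points each. In both cases the tuples $(h_k\pi_k)_k$, with $h_k$ bounded and $\int h_k\,d\pi_k=0$, form a space of dimension at least two. A nonzero element of this space satisfies $\sum_k\int t\,h_k(t)\,\pi_k(dt)=0$. Then $((1\pm\varepsilon h_k)\pi_k)_k\in\mathcal W_\alpha$ for small $\varepsilon$, which contradicts extremality. ∎

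**Proposition 3.2.2.** *For every $\vec\mu\in\mathcal V_\alpha$ there is $P\in\mathcal P(\mathcal A)$ such that*
$$\vec\mu=\int_{\mathcal A}\vec\nu(\vec a,\theta)\,dP.\tag{3}$$

*Proof.* The tuples of the form (3) make up a compact convex set. Suppose that it misses a point of $\mathcal V_\alpha$. By the Hahn–Banach theorem there is a continuous affine functional $\Lambda$ such that $\Lambda\le0$ on all blocks and
$$M=\max_{\vec\pi\in\mathcal W_\alpha}\Lambda(\Phi\vec\pi)>0.$$
The maximum is attained at an extreme point $\vec\pi$.

If $\pi_k=\delta(a_k)$ for all $k$, then $L(\vec a)=1$ and $g(a_k,1)=a_k/(\alpha+1)$. So $(\vec a,1)$ is admissible and $\Phi\vec\pi$ is its block. This contradicts $M>0$.

By Lemma 3.2.1 we may therefore assume that
$$\pi_1=p\,\delta(a_1)+(1-p)\,\delta(t),\qquad 0<p<1,\quad a_1<t\le1,$$
and that $\pi_k=\delta(a_k)$ for $k\ge2$. Now $L=1-\mathbb E(\pi_1)+a_1$, so $a_1<L<1$. Lemma 3.1.3 and the intermediate value theorem give $\theta\in(0,L]$ such that $(\vec a,\theta)$ is admissible.

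We subtract a small multiple of this block. Put $w_k=1$ if $a_k\le\theta$, and $w_k=(1-(1-\theta/a_k)^\alpha)^{-1}$ otherwise. Then $1\le w_k<\infty$, and
$$\nu_{a_k,\theta}=\Phi\tau_k,\qquad\text{where}\quad \tau_k=w_k\,\delta(a_k)-(w_k-1)\,\delta((a_k-\theta)_+).$$
Each $\tau_k$ has total mass one, and $\sum_k\mathbb E(\tau_k)=\alpha+1$ by (1). The positive part of $\tau_k$ sits at $a_k$, which is an atom of $\pi_k$. Thus, for small $\varepsilon>0$,
$$\vec\pi\,'=\frac{\vec\pi-\varepsilon\vec\tau}{1-\varepsilon}\in\mathcal W_\alpha.$$
It follows that
$$M=\varepsilon\Lambda(\vec\nu(\vec a,\theta))+(1-\varepsilon)\Lambda(\Phi\vec\pi\,')\le(1-\varepsilon)M,$$
which is a contradiction. ∎

### 3.3 Proof of Theorem 1.1.3

Rescale so that $c=1$, and take $P$ as in (3). If $a_k=0$, then $\nu_{a_k,\theta}=\delta(0)$. The $\mu_k$ have no atoms, so $P$-almost surely all the $a_k$ are positive. For such a pair, admissibility gives $L>0$, and then $\theta>0$. The supports of the measures in the block have lengths
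$$\xi_k=\min(a_k,\theta)\in(0,L].$$
By Lemma 2.1.1 it suffices to find plans of the required kind for almost all of these blocks.

*Case 1: $\alpha=1$.* The block consists of uniform measures, and $\sum_k\xi_k=2L$. It is flat by Lemma 2.2.1, so $\vec\mu$ is flat.

Assume in addition that $\rho_k(1-)=0$ for all $k$. By (2), $\mathbb E(\pi_k)<1$. These means add up to $2$, so $N\ge3$.

Lemma 2.2.1 gives a diffuse plan for the block unless $\xi_m=L$ for some $m$. In that event $\theta=L$. The other lengths are at least two positive numbers with sum $L$, so each of them is smaller than $\theta$. Hence $\xi_k=a_k$ for $k\ne m$, and $a_m=(1+L)-L=1$.

When $a_m=1$, the measure $\nu_{a_m,\theta}$ gives mass at least $\varepsilon$ to $[1-\varepsilon,1]$. Therefore
$$\varepsilon\,P(a_m=1)\le\mu_m([1-\varepsilon,1])=o(\varepsilon)\qquad(\varepsilon\to0).$$
So the exceptional blocks form a null set.

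*Case 2: $\alpha\ge2$.* Here $N\ge\sum_k\mathbb E(\pi_k)=\alpha+1\ge3$. Apply the map $x\mapsto(a_k-x)/L$ to the $k$th measure of the block. The images have nonincreasing densities on $[0,\xi_k/L]\subset[0,1]$, and their means add up to $1$.

We check that each of these densities has left limit zero at $1$.

- If $L<1$, the strict inequality in Lemma 3.1.3 forces $\theta<L$. Hence $\xi_k/L<1$.
- If $L=1$, then either $\xi_k<1$, or $a_k=\theta=1$ and the density is $\alpha(1-y)^{\alpha-1}$.

By Case 1 the images have a diffuse flat plan, and so does the block.

*Necessity.* Suppose that the measures $\lambda_\alpha[0,r_k]$ form a flat tuple. Its center is $\alpha c$, and $\sum_jr_j=(\alpha+1)c$. Since $0$ belongs to the support of the $k$th marginal, $\alpha c\le\sum_{j\ne k}r_j$. This is the inequality $r_k\le c$. ∎

## 4 From diffuse plans to transport maps

No monotonicity is assumed in this section. The marginals are compactly supported in $\mathbb R^d$, and $N\ge3$. A *test function* is a bounded uniformly continuous function on $H_C$. For a test function $a$ and a flat plan $\gamma$, put
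$$V_{a,j}(\gamma)=\int\big(a-\mathbb E_\gamma[a\mid x_j]\big)^2d\gamma=\inf_{\varphi\in C_b(\mathbb R^d)}\int\big(a(x)-\varphi(x_j)\big)^2\,\gamma(dx).$$
The second expression shows that $V_{a,j}$ is upper semicontinuous.

### 4.1 An oscillating perturbation with zero marginals

For $z\in\mathbb R^d$ let $s_\varepsilon(z)=(-1)^{\lfloor z^1/\varepsilon\rfloor}$.

**Lemma 4.1.1.** *Let $\gamma$ be a diffuse flat plan, and let $a$ be a test function with $|a|\le1$. There are signed measures $\eta_\varepsilon$, with $|\eta_\varepsilon|\le\gamma$ and all $N$ marginals equal to zero, such that as $\varepsilon\to0$:*

1. *$\eta_\varepsilon\to0$ weakly;*
2. *$\int\psi(x)s_\varepsilon(x_j)\,\eta_\varepsilon(dx)\to0$ for every test function $\psi$ and every $j\ne1$;*
3. *$\int a(x)s_\varepsilon(x_1)\,\eta_\varepsilon(dx)\to V_{a,1}(\gamma)/2$.*

*Proof.* The vectors $u=(e_1,-e_1,0,\dots,0)$ and $v=(e_1,0,-e_1,0,\dots,0)$ are parallel to $H_C$. Put
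$$\nabla_\varepsilon\psi(x)=\psi(x)-\psi(x+\varepsilon u)-\psi(x+\varepsilon v)+\psi(x+\varepsilon u+\varepsilon v).$$
This operator annihilates every function of a single variable $x_j$ with $j\ne1$. It sends functions of $x_1$ to functions of $x_1$, and it sends $s_\varepsilon(x_1)$ to $4s_\varepsilon(x_1)$.

Draw $x$ from $\gamma$. Then draw $y$ from the conditional law of $\gamma$ given $x_1$, conditionally independently of $x$. The pair lies in the affine space $E=\{(x,y)\in H_C^2:x_1=y_1\}$. It has there the density
$$G(x,y)=\frac{f(x)f(y)}{f_1(x_1)},$$
where $f$ is the density of $\gamma$ in the coordinates $x_1,\dots,x_{N-1}$ and $f_1$ is the density of $\mu_1$. Let
$$G_\varepsilon(x,y)=\min\big\{G(x+z,y+z):\ z\in\{0,\varepsilon u,\varepsilon v,\varepsilon u+\varepsilon v\}\big\}.$$
Translations are continuous in $L^1(E)$, so $G_\varepsilon\to G$ in $L^1(E)$. Define $\eta_\varepsilon$ by its action on bounded Borel functions:
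$$\int\psi\,d\eta_\varepsilon=\frac1{16}\int_E s_\varepsilon(x_1)\,\big(a(x)-a(y)\big)\big(\nabla_\varepsilon\psi(x)-\nabla_\varepsilon\psi(y)\big)\,G_\varepsilon(x,y).$$

This is a sum of eight signed measures. Each is dominated by $\gamma/8$, because $|a(x)-a(y)|\le2$ and $G_\varepsilon(x,y)\le G(x+z,y+z)$ for each of the four shifts $z$. Thus $|\eta_\varepsilon|\le\gamma$. If $\psi$ depends on one variable $x_j$ only, then $\nabla_\varepsilon\psi(x)=\nabla_\varepsilon\psi(y)$ on $E$. So all the marginals of $\eta_\varepsilon$ vanish.

For a test function $\psi$ we have, uniformly in $x$,
$$\nabla_\varepsilon\psi=o(1),\qquad \nabla_\varepsilon\big(\psi\,s_\varepsilon(x_j)\big)=\psi\,\nabla_\varepsilon\big(s_\varepsilon(x_j)\big)+o(1).$$
This gives assertions 1 and 2. It also shows that the integral in assertion 3 tends to
$$\frac14\int_E(a(x)-a(y))^2\,G(x,y)=\frac12V_{a,1}(\gamma).\qquad∎$$

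### 4.2 Existence of deterministic plans

**Theorem 4.2.1.** *Let $N\ge3$. Every compactly supported diffuse flat plan is a weak limit of deterministic flat plans with the same marginals. If these marginals are equal, there is also a deterministic flat plan invariant under the shift $\mathsf S(x_1,\dots,x_N)=(x_2,\dots,x_N,x_1)$.*

*Proof.* For the first assertion, let $\mathcal K_0$ be the set of diffuse flat plans with the given marginals. For the second, let it be the set of those that are $\mathsf S$-invariant, which is nonempty by averaging. In both cases the weak closure $\mathcal K$ of $\mathcal K_0$ is a compact metrizable set of flat plans with the given marginals.

Fix a test function $a$ with $|a|\le1$, and write $V=V_{a,1}$. We claim that every neighborhood of any $\gamma\in\mathcal K_0$ contains some $\gamma'\in\mathcal K_0$ with
$$V(\gamma')\le V(\gamma)-\frac{V(\gamma)^2}{5N^2}.\tag{4}$$

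We may assume $V(\gamma)>0$. Take $\eta_\varepsilon$ from Lemma 4.1.1. In the invariant case, replace it by $N^{-1}\sum_{n=0}^{N-1}(\mathsf S^n)_*\eta_\varepsilon$. In both cases the plans $\gamma\pm\eta_\varepsilon$ belong to $\mathcal K_0$ and tend to $\gamma$.

For a signed measure $\eta$ with $|\eta|\le2\gamma$, let $m(\eta)\in L^2(\mu_1)$ be the density, with respect to $\mu_1$, of the first marginal of $a\eta$. Assertions 2 and 3 of the lemma give
$$\liminf_{\varepsilon\to0}\|m(\eta_\varepsilon)\|\ge\lim_{\varepsilon\to0}\int a(x)s_\varepsilon(x_1)\,\eta_\varepsilon(dx)\ge\frac{V(\gamma)}{2N}.$$
We have $V(\gamma)=\int a^2d\gamma-\|m(\gamma)\|^2$, and likewise for $\gamma\pm\eta_\varepsilon$. Since $m$ is linear,
$$\tfrac12V(\gamma+\eta_\varepsilon)+\tfrac12V(\gamma-\eta_\varepsilon)=V(\gamma)-\|m(\eta_\varepsilon)\|^2.$$
For small $\varepsilon$, one of the two signs gives (4).

The continuity points of the bounded upper semicontinuous function $V$ form a dense $G_\delta$ subset of $\mathcal K$. Let $\gamma^*$ be such a point. Choose $\gamma_n\in\mathcal K_0$ tending to $\gamma^*$, and choose $\gamma_n'\to\gamma^*$ as in (4). In the limit, (4) gives $V(\gamma^*)=0$. Thus $V_{a,1}$ vanishes on a dense $G_\delta$ set. By relabeling the variables cyclically, the same holds for each $V_{a,j}$.

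Rescale so that the marginals are concentrated on $[-1,1]^d$. Let $a$ run through the $dN$ coordinate functions, truncated to $[-1,1]$. By Baire's theorem, all the corresponding $V_{a,j}$ vanish on a common dense subset of $\mathcal K$. The plans in this subset are deterministic. ∎

## 5 Flat tuples on simplices

### 5.1 Proof of the main theorem

Translate each measure and rescale, so that $l_k=0$ and $c=1$.

*Necessity in (a).* Under a flat plan the first coordinates $x_1^1,\dots,x_N^1$ are nonnegative and add up to $1$. Since $r_ke_1$ belongs to the support of $\mu_k$, we get $r_k\le1$.

*Sufficiency in (a).* Let $X$ have law $\mu_k$, and put $S^j=X^1+\dots+X^j$. The vector $(S^1,\dots,S^d)$ has density $\rho_k(s^d)$ on $\{0\le s^1\le\dots\le s^d\}$. Its law is therefore determined by two properties:

- $S^d$ has density $t\mapsto t^{d-1}\rho_k(t)/(d-1)!$ on $[0,r_k]$;
- for $j<d$, the conditional law of $S^j$ given $S^{j+1},\dots,S^d$ is $\lambda_j[0,S^{j+1}]$.

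We construct random vectors $\vec S^{\,j}=(S_1^j,\dots,S_N^j)$ for $j=d,d-1,\dots,1$, so that for each $k$ these two properties hold, and
$$S_1^j+\dots+S_N^j=j.\tag{5}$$

The prescribed laws of $S_1^d,\dots,S_N^d$ are concentrated on $[0,1]$, and their means add up to $d$. Theorem 1.1.3 with $\alpha=d$ provides $\vec S^{\,d}$.

Suppose that $\vec S^{\,d},\dots,\vec S^{\,j+1}$ have been constructed. Almost surely the value $\vec a$ of $\vec S^{\,j+1}$ lies in $(0,1)^N$, because each of its components has a density on $[0,1]$. Also $\sum a_k=j+1$. So the means of the measures $\lambda_j[0,a_k]$ add up to $j$.

Theorem 1.1.3 with $\alpha=j$ gives these measures a diffuse flat plan. For $j=1$ the extra condition holds because $a_k<1$. Select the plan measurably in $\vec a$ by Lemma 2.1.1, and use it as the conditional law of $\vec S^{\,j}$ given everything constructed so far.

Finally put $X_k^j=S_k^j-S_k^{j-1}$, where $S_k^0=0$. Then $X_k$ has law $\mu_k$, and (5) gives $\sum_kX_k=(1,\dots,1)$.

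*Part (b).* Under the assumptions of (b), Theorem 1.1.3 shows that $N\ge3$ and that the law of $\vec S^{\,d}$ can be chosen diffuse. All the later conditional laws are diffuse. Hence $(\vec S^{\,1},\dots,\vec S^{\,d})$ has a density on the product of the $d$ hyperplanes (5). The passage to $(X_1,\dots,X_N)$ is an affine isomorphism of this product onto $H_C$, so the plan is diffuse. Theorem 4.2.1 then gives a deterministic plan.

*Part (c).* Take the shift-invariant deterministic plan of Theorem 4.2.1. Under it, $x_2=T(x_1)$ almost surely for some Borel map $T$. By invariance, $x_{k+1}=T(x_k)$ for $k<N$ and $x_1=T(x_N)$ almost surely. These identities give all the assertions of (c). ∎

### 5.2 The boundary case in dimension one

**Example 5.2.1.** Let $N=3$, and let all three marginals have density $2$ on $[0,\frac13]$ and $\frac12$ on $(\frac13,1]$. The mean is $\frac13$, so $r_k=c=1$. We show that there is exactly one flat plan, and that it is neither diffuse nor a graph over any variable.

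Consider the triangle $\{x\in\mathbb R^3_+:x_1+x_2+x_3=1\}$, and join its center to its three vertices. The uniform probability measure $\gamma$ on these three segments has the required marginals. Put
$$\varphi(t)=\begin{cases}2t^2,&t\le\frac13,\\ \frac23-(1-t)^2,&t\ge\frac13,\end{cases}\qquad F(x)=\varphi(x_1)+\varphi(x_2)+\varphi(x_3)-\tfrac23.$$
Up to a permutation of the variables, each point of the triangle falls under one of two cases.

- If $x_2,x_3\le\frac13$, then $F=(x_2-x_3)^2$.
- If $x_1=\frac13+u$ and $x_2=\frac13+v$ with $u,v\ge0$, then $F=u^2+4uv+v^2$.

So $F\ge0$ on the triangle, with equality exactly on the three segments.

The integral of $F$ depends only on the marginals, and it is zero for $\gamma$. Hence every flat plan is concentrated on the segments. On the segment where $x_k>\frac13$, the plan is determined by its $k$th marginal. Thus $\gamma$ is the only flat plan. It is singular, and its conditional law given $x_j=t$, for $0<t<\frac13$, has two atoms of equal mass.

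## 6 Densities that are nonincreasing in each variable

### 6.1 A sufficient condition

We use Spencer's theorem in its standard form for an arbitrary number of vectors ([12]; see also [6]).

**Theorem.** *There is an absolute constant $\kappa_0\ge1$ such that for any $v_1,\dots,v_n\in[-1,1]^m$ one can choose signs with $\|\sum\pm v_j\|_\infty\le\kappa_0\sqrt m$.*

It yields a coupling whose sum is close to a constant.

**Lemma 6.1.1.** *Any finitely many probability measures on $[0,1]^m$ have a coupling $(W_k)$ with $\|\sum_k(W_k-\mathbb EW_k)\|_\infty\le\kappa_0\sqrt m$ almost surely.*

*Proof.* By weak approximation and compactness, we may assume that each measure is uniform on a list of $2^q$ points. Pair the points within each list, and apply Spencer's theorem to the differences of all the pairs. The signs split each list into a first and a second half. If we replace all the lists by their first halves, or all by their second halves, the sum of the means changes by at most $2^{-q}\kappa_0\sqrt m$.

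Make this choice with one fair coin, and repeat. After $q$ steps, one uniformly distributed point of each list remains. The total change is at most $(2^{-q}+\dots+2^{-1})\kappa_0\sqrt m$. ∎

The remaining error will be cancelled by uniform variables.

**Lemma 6.1.2.** *Let $D\ge1$, and let $t_1,\dots,t_n\in[0,1]$ satisfy $\sum t_k\ge4D+1$. If $\eta\in\mathcal P([-D,D])$ has mean zero, then $(\eta,U(t_1),\dots,U(t_n))$ is flat.*

*Proof.* The measures $\eta$ for which the conclusion holds form a closed convex set. By the Krein–Milman theorem and the argument of Lemma 3.2.1, it suffices to treat
$$\eta=p\,\delta(-(1-p)z)+(1-p)\,\delta(pz),\qquad 0\le p\le1,\quad 0\le z\le2D.$$

Let $A$ be uniform on $[0,1]$. Put $B=1-p-A$ if $A\le1-p$, and $B=2-p-A$ otherwise. Then $z(A-\frac12)$ and $z(B-\frac12)$ both have law $U(z)$, and minus their sum has law $\eta$.

Split the indices into two sets, each with $\sum t_k\ge2D$. In each set, the numbers $t_k$ together with $z$ satisfy the inequality of Lemma 2.2.1. So, on an extension of the probability space, $z(A-\frac12)$ is a sum of variables with laws $U(t_k)$ over the first set. The same holds for $z(B-\frac12)$ and the second set. ∎

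*Proof of Theorem 1.1.4(a).* We split the marginals into two halves, and let each half cancel the error of the other. Normalize so that $l_k=0$ and $r^i=1$. Put $D=\kappa_0\sqrt{2d}$ and $\kappa=10\kappa_0$. Then $c^i\ge d(5D+2)$.

*Step 1: groups.* Put $v_k^i=2\,\mathbb E(\mu_k)^i$. By monotonicity, $v_k^i\in[0,1]$. We distribute the indices among $2d$ groups $G_{b,i}$, where $b\in\{0,1\}$ and $1\le i\le d$. The groups take turns in a fixed cyclic order, and $G_{b,i}$ always takes a remaining index with the largest $v_k^i$.

Fewer than $2d$ indices are taken before the first turn of $G_{b,i}$. Each index it takes has a value $v_k^i$ at least as large as those of the next $2d-1$ indices taken. Therefore
$$\sum_{k\in G_{b,i}}v_k^i\ge\frac{2c^i-2d}{2d}\ge5D+1.\tag{6}$$

*Step 2: a uniform summand in each marginal.* Let $k\in G_{b,i}$. Conditionally on the other coordinates, the $i$th coordinate under $\mu_k$ has a nonincreasing density. By (2) with $\alpha=1$, this conditional law is a mixture of uniform measures on segments $[0,t]\subset[0,1]$.

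Let $Z_k\in[0,1]^d$ be the midpoint of the resulting random segment in $\mathbb R^d$, and let $R_k$ be its length. Then $Z_k+Y_ke_i$ has law $\mu_k$ whenever the conditional law of $Y_k$ given $(Z_k,R_k)$ is $U(R_k)$. In particular, $\mathbb EZ_k=\mathbb E(\mu_k)$ and $\mathbb ER_k=v_k^i$. Put $W_k=(Z_k,R_ke_i)\in[0,1]^{2d}$.

*Step 3: two independent couplings.* For each $b$, couple the $W_k$ with $k\in G_b=\bigcup_iG_{b,i}$ by Lemma 6.1.1, and call the resulting family $\mathbf W_b$. Take $\mathbf W_0$ and $\mathbf W_1$ independent. The error
$$E_b=\sum_{k\in G_b}(Z_k-\mathbb EZ_k)$$
has mean zero and satisfies $\|E_b\|_\infty\le D$. By (6), almost surely $\sum_{k\in G_{b,i}}R_k\ge4D+1$ for every $i$.

*Step 4: cancellation.* Fix $b$ and $i$, and let $\eta$ be the law of $E^i_{1-b}$. By independence, $\eta$ is also its conditional law given $\mathbf W_b$.

Lemmas 6.1.2 and 2.1.1 give a flat plan for $\big(\eta,(U(R_k))_{k\in G_{b,i}}\big)$ that depends measurably on $\mathbf W_b$. Glue it to our probability space along the pair $(\mathbf W_b,E^i_{1-b})$. We obtain variables $Y_k$, $k\in G_{b,i}$, such that
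$$\sum_{k\in G_{b,i}}Y_k=-E_{1-b}^i,\qquad \operatorname{law}(Y_k\mid\mathbf W_b)=U(R_k).$$

Do this for all $b$ and $i$, and put $X_k=Z_k+Y_ke_i$ for $k\in G_{b,i}$. By Step 2, $X_k$ has law $\mu_k$. Moreover,
$$\sum_kX_k=\sum_k\mathbb E(\mu_k)+E_0+E_1-E_1-E_0=\sum_k\mathbb E(\mu_k).\qquad∎$$

### 6.2 The dependence on the dimension

If the $r^i$ are chosen as small as possible, the inequalities $r^i\le c^i$ are necessary for flatness, as in Section 5.1. They are not sufficient even for $d=2$.

**Example 6.2.1.** Let $0<\varepsilon<\frac16$, and take the following measures:

- $\mu_1$ is uniform on $[0,1]^2$;
- $\mu_2$ is the average of the uniform measures on $[0,\varepsilon]^2$ and $[0,1]^2$;
- $\mu_3$ is the average of the uniform measures on $[0,1]\times[0,\varepsilon]$ and $[0,\varepsilon]\times[0,1]$.

Here $c^i=1+\varepsilon/2>1=r^i$. One coordinate of $x_3$ is always at most $\varepsilon$, and $x_2\in[0,\varepsilon]^2$ with probability at least $\frac12$. On this event a flat plan would force a coordinate of $x_1$ to be at least $1-3\varepsilon/2$. That has probability at most $3\varepsilon<\frac12$, so the triple is not flat.

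*Proof of Theorem 1.1.4(b).* Let $v(s)$ be the volume of $B_s=\{x\in[0,1]^d:|x|_1\le s\}$. The function $v$ is log-concave by the Brunn–Minkowski inequality. We have $v(d)=1$, and $v(d/4)\le e^{-d/8}$ by Hoeffding's inequality. Comparing the slopes of $\log v$ gives
$$v(d/4-u)\le e^{-u/6}\,v(d/4)\qquad(u\ge0).$$
So if $X$ is uniform on $B_{d/4}$, the nonnegative variable $d/4-|X|_1$ has mean at most $6$. Consequently
$$\mathbb E\big||X|_1-\mathbb E|X|_1\big|\le12,\qquad \mathbb EX^i\ge\frac14-\frac6d\ge\frac18.$$

Let the law of $X_0$ be the average of the uniform measures on $[0,1]^d$ and $[0,\frac12]^d$. Its coordinates have mean $\frac38$. Conditioning on the choice of cube gives
$$\mathbb E\big||X_0|_1-\mathbb E|X_0|_1\big|\ge d/8.$$

Let $n$ be the largest integer smaller than $d/96$. Take the law of $X_0$ together with $n$ copies of the law of $X$. All the densities are nonincreasing in each variable, $r^i=1$, and $c^i\ge(n+1)/8\ge d/768$. Under a flat plan the $\ell_1$-norms of the $n+1$ vectors would have a constant sum. The triangle inequality would then give $d/8\le12n$, contrary to the choice of $n$. ∎
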